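\documentclass[a4paper,10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Assumption}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\G}{\mathbb{G}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcn}{\mathcal{N}}
\newcommand{\mfm}{\mathfrak{M}}
\newcommand{\al}{\alpha}
\newcommand{\gam}{\gamma}
\newcommand{\del}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\p}{\partial}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ges}{\hat\gamma_n}
\newcommand{\aes}{\hat\alpha_n}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\QBIC}{\mathrm{QBIC}}
\DeclareMathOperator{\tr}{tr}
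\DeclareMathOperator{\supp}{supp}

\title[Schwarz type model selection at a data-driven temperature]
{Schwarz type model selection for misspecified ergodic stochastic differential equation models at a data-driven temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare possibly misspecified models for an ergodic L\'evy driven stochastic differential equation by their marginal Gaussian quasi-likelihoods. The stochastic expansion of Eguchi and Uehara is extended to random temperatures, to noise with only two moments, and to all high-frequency long-horizon designs, with no mixing rate. We then construct a temperature from the data at which the Schwarz type statistics select the optimal model consistently. The candidates need not be identifiable, and different coefficients may fit equally well. The penalty adapts to the type of noise, to its tails and to misspecification. We also determine exactly which deterministic penalties are consistent for the scale coefficient; the data-driven penalty exceeds this threshold by at most a logarithmic factor. Finally, no rule is consistent for all noises of finite variance, so some condition on the tails is unavoidable.
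\end{abstract}

\maketitle

\section{Introduction}

Let the data come from a $d$-dimensional process $X$ on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),P)$ which solves
\begin{equation}\label{true}
dX_t=A(X_t)dt+C(X_{t-})dZ_t.
\end{equation}
The standing conditions are as follows.
\begin{itemize}
\item The maps $A$ and $C$ are globally Lipschitz.
\item The noise $Z$ is a $d'$-dimensional L\'evy process with $E[Z_1]=0$ and $E[Z_1Z_1^\top]=I_{d'}$. It may have both a Gaussian part and jumps.
\item The filtration is generated by $Z$ and an independent initial value $X_0$.
\end{itemize}
We observe $X$ at the times $t_j=jh_n$, $0\le j\le n$, and require only that
\[
h_n\to0,\qquad T_n:=nh_n\to\infty .
\]
The candidate models are
\begin{equation}\label{cand}
dX_t=a_{m_2}(X_t,\al_{m_2})dt+c_{m_1}(X_{t-},\gam_{m_1})dZ_t,\qquad 1\le m_1\le M_1,\quad 1\le m_2\le M_2,
\end{equation}
with parameters in bounded convex domains. None of them has to contain $(A,C)$. The aim is to find the optimal model, that is, the smallest one among those which approximate \eqref{true} best.

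The criterion of Schwarz \cite{Sch} consists of the leading terms of the log-marginal likelihood. For \eqref{cand} the likelihood is intractable, and one works with a Gaussian quasi-likelihood. This was done for locally asymptotically quadratic models in \cite{EM18}. Using the estimation theory of \cite{UY,Ueh19}, Eguchi and Uehara \cite[Theorem 3.1]{EU} expanded the log-marginal quasi-likelihood of a misspecified one-dimensional model up to $o_p(1)$. They assume Wiener or pure-jump noise with all moments, exponential ergodicity, identifiability and $nh_n^2\to0$. The resulting penalty for the scale coefficient has order $\log n$, and its consistency is asserted in \cite[Theorem 3.2]{EU}.

Eguchi and Masuda \cite{EM24} later found that this penalty is too light for jump noise. They divided the quasi-log likelihood by the ``temperature'' $1/h_n$ before integrating, and obtained a consistent penalty of order $h_n^{-1}\log T_n$. This is the closest result known to us. It is derived for correctly specified, identifiable coefficients, again with all moments, exponential ergodicity and $nh_n^2\to0$. The recent criteria of \cite{EM26,KU} suppress the jumps in order to select the continuous part, which is a different problem.

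Thus the question raised in \cite{EU}, whether one Schwarz type statistic can serve for all noises and for misspecified candidates, is not settled by these works. We give the following answers.
\begin{enumerate}
\item The expansion holds in any dimension, for any design as above, and at any random temperature of smaller order than the sample size ($n$ for the scale, $T_n$ for the drift). No mixing rate is needed. For a bounded scale and a drift of linear growth, two moments of $Z$ suffice (Theorem \ref{thm:exp}).
\item Under mixing and a mild regularity of the tails of $Z$, there is an explicit data-driven temperature at which selection is consistent (Theorem \ref{thm:cons}). This needs no identifiability, no interior optimum and no non-degenerate information. For regular, correctly specified diffusions the penalty has the classical order $\log n$. In the setting of \cite{EM24} it has the order found there.
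\item We give necessary and sufficient conditions for a deterministic scale penalty to be consistent (Theorem \ref{thm:pen}). They show that the penalty of \cite{EU} can fail even for Wiener noise, and that the penalty of \cite{EM24} does not extend to ties or to heavy tails.
\item If nothing but finite variance is known about $Z$, no consistent rule exists (Theorem \ref{thm:lim}).
\end{enumerate}

Several ideas are borrowed. Tempering comes from \cite{EM24}. Fourth powers of increments were used by Uehara \cite{Ueh23}, in a bootstrap method, to recognize the convergence rate of the scale estimator; our $Q_n$ and $J_n$ are variants of his statistics. That ties between non-nested models call for much heavier penalties is known from \cite{Vuo,SW,HP}; see \cite{CSM} for recent work on ties. Measuring fluctuations over near-maximizers is in the spirit of localized complexities \cite{Kol}. Slow rates of Gaussian quasi-likelihood without a fourth moment were found for GARCH models in \cite{HY}. Our impossibility arguments adapt those for the mean of an independent sample \cite{BS,DP,DLSV}.

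Section \ref{sec:ass} fixes notation and assumptions, Section \ref{sec:main} states the results, and Section \ref{sec:ex} gives examples. All proofs are in the Appendix.

\section{Notations and Assumptions}\label{sec:ass}

We use the following conventions.
\begin{itemize}
\item $v^{\otimes2}=vv^\top$, $M[N]=\tr(MN^\top)$, $M[u,v]=u^\top Mv$ and $\br{x}=1+|x|$. Matrices carry the Frobenius norm.
\item $X_j=X_{t_j}$, $\D_jX=X_j-X_{j-1}$ and $f_j(\theta)=f(X_j,\theta)$.
\item $x\lesssim y$ means that $x/y$ is bounded above, $x\asymp y$ that $x\lesssim y\lesssim x$, and $x_n\ll y_n$ that $x_n/y_n\to0$. We write $x_n\asymp_py_n$ if $x_n/y_n$ and $y_n/x_n$ are both $O_p(1)$.
\item $P_t$ is the semigroup of $X$, $\nu_0$ is the L\'evy measure of $Z$, and $\Sigma=C^{\otimes2}$.
\end{itemize}
The tails of the noise enter through
\[
\phi_y(s)=\min(s^2,ys),\qquad \psi(y)=1+\int\phi_y(|z|^2)\nu_0(dz),\qquad s\ge0,\quad y\ge1 .
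\]
The function $\psi$ is continuous and nondecreasing, and $\psi(y)/y$ decreases to $0$. For $T_n\ge1$ we may therefore define $b_n\ge\sqrt{T_n}$, $\ep_n$ and $\del_n$ by
\begin{equation}\label{bn}
b_n^2=T_n\psi(b_n),\qquad \ep_n=\frac{b_n}{T_n},\qquad \del_n=\ep_n+\sqrt{h_n}.
\end{equation}
Then $\del_n\to0$. The number $b_n$ is an analogue, for the quadratic variation of $Z$, of Klass's $K$-function \cite{Kla}. If $E|Z_1|^4<\infty$, then $\ep_n\asymp T_n^{-1/2}$. If $\nu_0(|z|>x)\asymp x^{-\kappa}$ for large $x$ with $2<\kappa<4$, then $\ep_n\asymp T_n^{2/\kappa-1}$.

We first consider a single model with coefficients $c(x,\gam)$ and $a(x,\al)$, where $\theta=(\gam,\al)\in\Theta=\Theta_\gam\times\Theta_\al\subset\R^{p_\gam}\times\R^{p_\al}$. Put $S=c^{\otimes2}$. Fix a growth exponent $k\ge0$, and let
\[
W(x)=\br{x}^k,\qquad R_q(x)=\br{x}^2W(x)^q .
\]
The case $k=0$ admits heavy tails, and the case $k>0$ admits coefficients of polynomial growth.

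\begin{Assumption}\label{A:smooth}
$C$ is twice differentiable with $|C|+|\p_x^2C|\lesssim W$. For $i\le1$ and $l\le3$, the derivatives below exist and extend continuously to $\R^d\times\bar\Theta$. On that set $S$ is positive definite and
\[
|S^{-1}|+|\p_x^i\p_\gam^lS|\lesssim W(x),\qquad |\p_x^i\p_\al^la|\lesssim\br{x}W(x).
\]
\end{Assumption}

\begin{Assumption}\label{A:erg}
There is a probability measure $\pi_0$ such that $T^{-1}\int_0^Tf(X_t)dt\to\pi_0(f)$ in probability for each bounded Lipschitz $f$. The family $\{|X_t|^2\}_{t\ge0}$ is uniformly integrable. If $k>0$, then also $E|Z_1|^q+\sup_tE|X_t|^q<\infty$ for all $q>0$.
\end{Assumption}

The stepwise Gaussian quasi-likelihoods are
\begin{align*}
\G_{1,n}(\gam)&=-\sum_{j=1}^n\Big\{\log\det S_{j-1}(\gam)+\frac1{h_n}S_{j-1}^{-1}(\gam)[(\D_jX)^{\otimes2}]\Big\},\\
\G_{2,n}(\al)&=-\frac1{h_n}\sum_{j=1}^nS_{j-1}^{-1}(\ges)\big[(\D_jX-h_na_{j-1}(\al))^{\otimes2}\big].
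\end{align*}
Here $\ges$ and $\aes$ denote measurable maximizers of $\G_{1,n}$ over $\bar\Theta_\gam$ and of $\G_{2,n}$ over $\bar\Theta_\al$. The population versions are
\[
\G_1(\gam)=-\pi_0\big(\log\det S(\cdot,\gam)+S^{-1}(\cdot,\gam)[\Sigma]\big),\qquad
\G_2(\al)=-\pi_0\big(S^{-1}(\cdot,\gam^\star)[(A-a(\cdot,\al))^{\otimes2}]\big),
\]
where $\gam^\star$ maximizes $\G_1$. The next condition is needed for the expansion, but not for consistency.

\begin{Assumption}\label{A:reg}
$\G_1$ and $\G_2$ have unique maximizers $\gam^\star$ and $\al^\star$ over $\bar\Theta_\gam$ and $\bar\Theta_\al$, and these are interior points. The matrices $\mci_\gam=-\p_\gam^2\G_1(\gam^\star)$ and $\mci_\al=-\p_\al^2\G_2(\al^\star)$ are positive definite. The prior densities $\pi_1$ and $\pi_2$ are continuous and positive at $\gam^\star$ and $\al^\star$, respectively.
\end{Assumption}

The last two conditions are needed for consistency, but not for the expansion.

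\begin{Assumption}\label{A:mix}
\begin{enumerate}
\item For each $q\ge0$ there are $q'\ge0$ and a bounded, nonincreasing, integrable function $\beta$ such that
$|P_tf(x)-\pi_0(f)|\le\beta(t)R_{q'}(x)$
whenever $f$ is locally Lipschitz and $|f|+|\p_xf|\le R_q$ a.e.
\item $\sup_tE[\phi_y(|X_t|^2)]\lesssim\psi(y)$ for $y\ge1$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{A:tail}
If $\nu_0\neq0$, then $\pi_0(C^\top C)$ is positive definite and
\begin{equation}\label{tail}
\psi(y)\lesssim\int\min(|z|^4,y^2)\nu_0(dz),\qquad y\ge1 .
\end{equation}
\end{Assumption}

\begin{Rem}
Assumption \ref{A:mix}(2) says that the tails of $X$ are no heavier than those of $Z$; see Proposition \ref{prop:ex}. Condition \eqref{tail} holds if $E|Z_1|^4<\infty$. It also holds if $\nu_0(|z|>x)$ is comparable to a regularly varying function of index $-\kappa<-2$, by Karamata's theorem. The index need not be known.

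The hypotheses of \cite{EU} imply Assumptions \ref{A:smooth}--\ref{A:mix} and \eqref{tail} with $k$ large, given the positivity of the priors at the optimum, which is implicit there. In their setting, the condition on $\pi_0(C^\top C)$ only excludes the case $C=0$ $\pi_0$-a.e.
\end{Rem}

\section{Main results}\label{sec:main}

We begin with the expansion. Taking $\tau_{1,n}=\tau_{2,n}=1$ recovers \cite[Theorem 3.1]{EU}.

\begin{Thm}\label{thm:exp}
Let Assumptions \ref{A:smooth}--\ref{A:reg} hold. Let $\tau_{1,n}=o_p(n)$ and $\tau_{2,n}=o_p(T_n)$ be arbitrary positive random variables. Then
\begin{align*}
\log\int_{\Theta_\gam}e^{\G_{1,n}(\gam)/\tau_{1,n}}\pi_1(\gam)d\gam
&=\frac{\G_{1,n}(\ges)}{\tau_{1,n}}-\frac{p_\gam}2\log\frac n{\tau_{1,n}}
+\log\frac{(2\pi)^{p_\gam/2}\pi_1(\gam^\star)}{\sqrt{\det\mci_\gam}}+o_p(1),\\
\log\int_{\Theta_\al}e^{\G_{2,n}(\al)/\tau_{2,n}}\pi_2(\al)d\al
&=\frac{\G_{2,n}(\aes)}{\tau_{2,n}}-\frac{p_\al}2\log\frac{T_n}{\tau_{2,n}}
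+\log\frac{(2\pi)^{p_\al/2}\pi_2(\al^\star)}{\sqrt{\det\mci_\al}}+o_p(1).
\end{align*}
\end{Thm}

We now return to the candidates \eqref{cand}. Step $i=1$ selects the scale and step $i=2$ the drift. Put $N_1=n$ and $N_2=T_n$. Let $\Gamma_{i,m}\subset\R^{p_{i,m}}$ be the closed parameter space of the $m$-th candidate in step $i$, and let $\Gamma_i$ be the disjoint union of these spaces. The \emph{coefficient} of $u\in\Gamma_{i,m}$ is the function $c_m(\cdot,u)^{\otimes2}$ if $i=1$, and $a_m(\cdot,u)$ if $i=2$. We regard $\G_{i,n}$ and $\G_i$ as functions on $\Gamma_i$. The leading terms in Theorem \ref{thm:exp} give
\begin{equation}\label{qbic}
\QBIC_{i,n}^{(m)}=\frac1{\tau_{i,n}}\max_{\Gamma_{i,m}}\G_{i,n}-\frac{p_{i,m}}2\log\frac{N_i}{\tau_{i,n}} .
\end{equation}
The selected index $\hat m_{i,n}$ maximizes \eqref{qbic}. In step 2, the function $\G_{2,n}$ is formed with a maximizer $\ges$ of $\G_{1,n}$ over $\Gamma_{1,\hat m_{1,n}}$.

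Define the gaps and the set of best candidates by
\[
D_{i,m}=\max_{\Gamma_i}\G_i-\max_{\Gamma_{i,m}}\G_i,\qquad \mfm_i=\{m:D_{i,m}=0\}.
\]
We suppose that the optimal model is well defined. This means, as in \cite{EU}, that $\mfm_i$ has a unique element $m_i^\star$ of least dimension. It also means that all maximizers $\gam^\star$ of $\G_1$ in $\Gamma_{1,m_1^\star}$ have the same coefficient, which is the one used to define $\G_2$.

It remains to choose the temperatures. For $u,v\in\Gamma_i$ let
\[
\rho(u,v)=1\wedge\inf\{|u-u'|+|v-v'|\},\qquad\inf\emptyset=\infty .
\]
The infimum runs over $u'$ in the same candidate as $u$ and $v'$ in the same candidate as $v$, such that $u'$ and $v'$ have the same coefficient. The function $\rho$ is continuous and depends only on the list of candidates. Put
\[
\ell(x)=\log(2+1/x),\qquad \omega(x)=x\ell(x)^{1/4},\qquad\omega(0)=0 .
\]
Differentiation shows that $\omega(x)/\sqrt x$ is increasing, so $\omega$ is an increasing bijection of $[0,\infty)$. With $Y_j(\gam)=h_n^{-1}S_{j-1}^{-1}(\gam)[(\D_jX)^{\otimes2}]$, define
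\begin{gather*}
Q_n=\sum_{j=1}^n|\D_jX|^4,\qquad e_n=\Big(\frac1{T_n}+h_n+\frac{Q_n}{T_n^2}\Big)^{1/2},\\
J_n=1\wedge\min_{\gam\in\Gamma_1}\Big|\frac1n\sum_{j=1}^n\big\{Y_j(\gam)^2-2(d+2)Y_j(\gam)+d(d+2)\big\}\Big|,\\
r_n=\max\big\{\rho(\gam,\ges):\ \gam\in\Gamma_{1,\hat m_{1,n}},\ \G_{1,n}(\ges)-\G_{1,n}(\gam)\le n\omega(e_n)\rho(\gam,\ges)\big\}.
\end{gather*}
The statistic $e_n$ estimates the order of $\del_n$. The statistic $J_n$ tends to zero only for a diffusion whose scale is among the candidates. The radius $r_n$, computed after step 1, bounds the error passed on to step 2. The noise levels of the two steps are
\[
e_{1,n}=n^{-1/2}+h_n+J_ne_n,\qquad e_{2,n}=e_n\vee\omega^{-1}(r_n).
\]
Finally, let $\hat u_{i,n}$ maximize $\G_{i,n}$ over all of $\Gamma_i$, write $\ell_{i,n}=\ell(e_{i,n})$, and set
\begin{equation}\label{temp}
\tau_{i,n}=N_ie_{i,n}^2+\frac1{\ell_{i,n}}\max_{u\in\Gamma_i}\Big\{N_ie_{i,n}\sqrt{\ell_{i,n}}\,\rho(u,\hat u_{i,n})+\G_{i,n}(u)-\G_{i,n}(\hat u_{i,n})\Big\}.
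\end{equation}
The maximum is nonnegative. It is large when a coefficient far from the best-fitting one fits almost as well.

Two notions serve to describe the size of $\tau_{i,n}$. \emph{Case} (D) means that $\nu_0=0$ and some $\gam\in\Gamma_1$ has coefficient $\Sigma$. We put $\del_{1,n}=n^{-1/2}+h_n$ in case (D), and $\del_{1,n}=\del_n$ otherwise. Step $i$ is called \emph{simple} if there are $\chi>0$ and points $u_m^\star\in\Gamma_{i,m}$, $m\in\mfm_i$, all with the same coefficient, such that
\[
\G_i(u)\le\G_i(u_m^\star)-\chi|u-u_m^\star|^2,\qquad u\in\Gamma_{i,m},\quad m\in\mfm_i .
\]
This covers the usual situation of regular nested candidates, misspecified or not.

\begin{Thm}\label{thm:cons}
Let Assumption \ref{A:smooth} hold for every candidate, and let Assumptions \ref{A:erg}, \ref{A:mix} and \ref{A:tail} hold. Use the temperatures \eqref{temp}.
\begin{enumerate}
\item For $i=1,2$ we have $\tau_{i,n}=o_p(N_i)$ and
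\begin{equation}\label{diff}
\QBIC_{i,n}^{(m_i^\star)}-\QBIC_{i,n}^{(m)}=
\begin{cases}
\Big(\dfrac{p_{i,m}-p_{i,m_i^\star}}2+o_p(1)\Big)\log\dfrac{N_i}{\tau_{i,n}},&m\in\mfm_i,\\[3mm]
\big(D_{i,m}+o_p(1)\big)\dfrac{N_i}{\tau_{i,n}},&m\notin\mfm_i .
\end{cases}
\end{equation}
In particular, $P(\hat m_{1,n}=m_1^\star,\ \hat m_{2,n}=m_2^\star)\to1$.
\item We always have $\tau_{1,n}=O_p(n\del_{1,n})$. If step 1 is simple, then $\tau_{1,n}\asymp_pn\del_{1,n}^2$. If both steps are simple, then $\tau_{2,n}\asymp_pT_n\del_n^2$.
\item If every candidate also satisfies Assumption \ref{A:reg}, then \eqref{diff} holds for the log-marginal quasi-likelihoods of Theorem \ref{thm:exp} as well. Hence, for fixed positive prior weights on the candidates, the quasi-posterior probability of $m_i^\star$ tends to $1$ in probability.
\end{enumerate}
\end{Thm}

The next result shows that these temperatures are not wastefully large. For deterministic $\lambda_n>0$, the \emph{$\lambda$-rule} chooses the scale candidate which maximizes $\max_{\Gamma_{1,m}}\G_{1,n}-p_{1,m}\lambda_n$. Consider the conditions
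\[
\text{(a)}\quad n\ep_n\ll\lambda_n\ll n,\qquad\qquad\text{(b)}\quad n\ep_n^2\ll\lambda_n\ll n .
\]

\begin{Thm}\label{thm:pen}
Suppose that $nh_n^2\to0$.
\begin{enumerate}
\item Under Assumptions \ref{A:smooth}, \ref{A:erg} and \ref{A:mix}, the $\lambda$-rule is consistent if {\rm(a)} holds. If step 1 is simple, {\rm(b)} suffices.
\item Let $Z$ be any one-dimensional noise, and let $dX_t=-X_tdt+dZ_t$, $X_0=0$. If {\rm(a)} fails, the $\lambda$-rule is inconsistent for some pair of scale candidates satisfying Assumptions \ref{A:smooth} and \ref{A:reg}. If {\rm(b)} fails, the pair can be chosen so that step 1 is simple.
\item If, in {\rm(2)}, $\nu_0\ne0$ and $\liminf_n\lambda_n/(n\ep_n^2)=0$, the two candidates can be chosen nested and correctly specified.
\end{enumerate}
\end{Thm}

\begin{Rem}
Let $nh_n^2\to0$, and note that $n\ep_n^2=\psi(b_n)/h_n\gg\sqrt n$. A penalty of order $\log n$ therefore violates (b). For Wiener noise our counterexample, together with the drift candidate $-\al x$, meets all hypotheses of \cite{EU}. So \cite[Theorem 3.2]{EU} does not hold as stated in the arXiv version.

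The penalty $h_n^{-1}\log T_n$ of \cite{EM24} never satisfies (a). It satisfies (b) exactly when $\psi(b_n)\ll\log T_n$, which fails for power tails of index $\kappa\le4$. These cases lie outside the hypotheses of \cite{EM24}.

Our penalty per parameter is $\frac12\tau_{1,n}\log(n/\tau_{1,n})$. By Theorem \ref{thm:cons} it is always $O_p(n\ep_n\log T_n)$, and it is $O_p(n\ep_n^2\log T_n)$ when step 1 is simple. So it exceeds the relevant threshold by at most a factor of order $\log T_n$, although neither $\ep_n$ nor the presence of ties is known.
\end{Rem}

Our last theorem concerns arbitrary selection rules, that is, measurable functions of the observations. Let
\begin{equation}\label{ou}
dX_t=-X_tdt+\sigma dZ_t,\qquad X_0=0,\qquad \sigma^2\in[1/2,1],
\end{equation}
with $Z$ one-dimensional and symmetric. Take the two candidates
\[
S^{-1}=\exp(\gam^{(1)}\tanh x),\qquad S^{-1}=\exp(\gam^{(1)}\tanh x+\gam^{(2)}),
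\]
with all parameters in $(-1,1)$. They are regular, and the smaller one is optimal if and only if $\sigma^2=1$.

\begin{Thm}\label{thm:lim}
\begin{enumerate}
\item Suppose that a rule is consistent in \eqref{ou} for every $\sigma$ and every $Z$ with bounded jumps. Then for $\sigma=1$ and some $Z$ of finite variance, its error probability has upper limit $1$.
\item Fix $Z$ with $\nu_0\ne0$ and $s\in(0,1/2)$. There are pairs $(\sigma_n,Z^{(n)})$ under which the smaller candidate has a gap of exact order $\ep_n^2$, with the following property. For every rule, the error probabilities at sample size $n$ under $(1,Z)$ and $(\sigma_n,Z^{(n)})$ add up to at least $1-s$.
\end{enumerate}
\end{Thm}

By (1), condition \eqref{tail} cannot simply be deleted from Theorem \ref{thm:cons}, whatever the criterion. We do not claim that it is the weakest possible condition. By (2), the resolution $\ep_n^2$ is a limit for all rules, and not only for penalized quasi-likelihoods.

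\section{Examples}\label{sec:ex}

The examples are analytical; finite-sample performance is not studied here. We first give conditions for stability that allow heavy tails.

\begin{Prop}\label{prop:ex}
Let $k=0$ and $E|X_0|^4<\infty$, and let $\cc,\cc'$ denote positive constants.
\begin{enumerate}
\item If $C$ is bounded and $x^\top A(x)\le-\cc|x|^2+\cc'$, then Assumption \ref{A:mix}(2) holds.
\item If $C$ is constant and $(x-x')^\top(A(x)-A(x'))\le-\cc|x-x'|^2$, then Assumptions \ref{A:erg} and \ref{A:mix} hold for every noise $Z$.
\end{enumerate}
\end{Prop}

For non-constant $C$ and $k=0$, Assumption \ref{A:mix}(1) follows from exponential ergodicity in the total variation norm weighted by $\br{x}^2$. In the rest of this section, $dX_t=-X_tdt+dZ_t$, $X_0=0$ and $nh_n^2\to0$.

\subsection{Ergodic diffusion model}
Let $Z$ be a Wiener process, and suppose first that both steps are simple. If some candidate contains the true scale, our penalties have the orders $\log n$ and $\log T_n$. If none does, the scale penalty rises by itself to the order $h_n^{-1}\log T_n$.

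Now let the list include
\[
S(x,\gam)=\exp\{\gam^{(1)}+\gam^{(2)}\tanh(x-\gam^{(3)})\},\qquad a(x,\al)=-\al^{(1)}x+\al^{(2)}\tanh(x-\al^{(3)}).
\]
The third coordinates are not identified at the truth, and the information matrices are singular. The results of \cite{EU,EM24} do not apply, but Theorem \ref{thm:cons}(1) does.

\subsection{Ergodic L\'evy driven SDE model}
Let $\nu_0(|z|>x)\asymp x^{-\kappa}$ for large $x$, with $\kappa>2$. No such noise is admitted in \cite{EU,EM24}. Assumptions \ref{A:erg}, \ref{A:mix} and \ref{A:tail} hold with $k=0$. When both steps are simple, the one procedure \eqref{qbic}--\eqref{temp} produces penalties of the following orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}\hline
tail index&scale&drift\\\hline
$\kappa>4$&$h_n^{-1}\log T_n$&$\log T_n$\\
$\kappa=4$&$h_n^{-1}(\log T_n)^2$&$(\log T_n)^2$\\
$2<\kappa<4$&$h_n^{-1}T_n^{4/\kappa-1}\log T_n$&$T_n^{4/\kappa-1}\log T_n$\\\hline
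\end{tabular}
\end{center}

\section{Appendix}

We write $h,T,b$ for $h_n,T_n,b_n$ and assume $h\le1\le T$. Let $E_{j-1}=E[\,\cdot\,|\mathcal F_{t_{j-1}}]$ and $\Pn f=n^{-1}\sum_jf(X_{j-1})$. The symbols $R$ and $\bar W$ denote functions of the form $KR_q$ and $KW^q$, where $K\ge1$ and $q\ge0$ may change between occurrences. By Assumption \ref{A:erg}, $\{R(X_t)\}$ is uniformly integrable, and by truncation $\pi_0(R)<\infty$. Note that $\phi_y(\lambda s)\le\lambda^2\phi_y(s)$ for $\lambda\ge1$, and that $\phi_y(s)\le s^2$. Hence, both for $k=0$ and for $k>0$, Assumptions \ref{A:erg} and \ref{A:mix} give
\begin{equation}\label{Rtail}
\sup_tE[\phi_y(R(X_t))]\lesssim\psi(y).
\end{equation}

We use two decompositions of the increments:
\[
\D_jX=\zeta_j+\eta_j=hA_{j-1}+\mu_j+\upsilon_j,\qquad
\zeta_j=C_{j-1}\D_jZ,\qquad \mu_j=\int_{t_{j-1}}^{t_j}C(X_{s-})dZ_s .
\]
Gronwall's inequality gives $E_{j-1}|X_s-X_{j-1}|^2\lesssim h\br{X_{j-1}}^2$ for $s\in[t_{j-1},t_j]$. The Lipschitz property and It\^o's isometry then give
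\begin{equation}\label{incr}
E_{j-1}|\eta_j|^2\lesssim h^2\br{X_{j-1}}^2,\qquad
E_{j-1}|\upsilon_j|^2\lesssim h^3\br{X_{j-1}}^2,\qquad
E_{j-1}|\mu_j|^2\le h\bar W_{j-1}.
\end{equation}
The last bound uses the boundedness of $C$ when $k=0$. Suppose that $\nu_0=0$ and Assumption \ref{A:mix} holds. Burkholder's inequality, and the limit $y\to\infty$ in Assumption \ref{A:mix}(2), give in addition
\begin{equation}\label{four}
E_{j-1}|\eta_j|^4\lesssim h^4\br{X_{j-1}}^4,\qquad \sup_tE[\br{X_t}^4\bar W(X_t)]<\infty .
\end{equation}

Next let $f_y(x)=y|x|^4/(y+|x|^2)$. Then $f_y(x)\le\phi_y(|x|^2)\le2f_y(x)$. The scaling $f_y(x)=y^2f_1(x/\sqrt y)$ shows that, uniformly in $y$,
\begin{equation}\label{fy}
|\p_x^2f_y(x)|\lesssim|x|^2\wedge y,\qquad
|f_y(x+v)-f_y(x)-\p_xf_y(x)v|\lesssim|x|^2|v|^2+\phi_y(|v|^2).
\end{equation}
It\^o's formula, localization and Fatou's lemma now yield
\begin{equation}\label{Ztail}
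E[\phi_y(|Z_h|^2)]\lesssim\int_0^h\big(E|Z_s|^2+\psi(y)\big)ds\lesssim h\psi(y).
\end{equation}

Let $\|\cdot\|$ be the norm of the Sobolev space $B$ of functions on $\Theta$ with three derivatives in $L^{q_0}$, where $q_0>2\vee\dim\Theta$. Morrey's inequality gives $\|f\|_{C^2(\bar\Theta)}\lesssim\|f\|$. Since $B$ is a closed subspace of an $L^{q_0}$ space, square-integrable $B$-valued martingale differences $d_j$ satisfy
\begin{equation}\label{pin}
E\Big\|\sum_jd_j\Big\|^2\le(q_0-1)\sum_jE\|d_j\|^2;
\end{equation}
see \cite[Section 2]{Pin}. Assumptions \ref{A:smooth} and \ref{A:erg} are in force in the lemmas below.

\begin{Lem}\label{L:mart}
Let $(\xi_j)$ be a finite sequence of integrable $B$-valued variables adapted to a filtration $(\mathcal G_j)$. For $y\ge1$,
\[
E\Big\|\sum_j\big(\xi_j-E[\xi_j|\mathcal G_{j-1}]\big)\Big\|+E\Big[\Big(\sum_j\|\xi_j\|^2\Big)^{1/2}\Big]\lesssim y+\frac1y\sum_jE[\phi_y(\|\xi_j\|)].
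\]
\end{Lem}

\begin{proof}
Let $V$ be the sum on the right. Split $\xi_j$ according to whether $\|\xi_j\|\le y$. The small parts contribute $O(\sqrt V)$, by \eqref{pin} and Jensen's inequality. The large parts contribute $O(V/y)$, by the triangle inequality. Finally, $\sqrt V\le y+V/y$.
\end{proof}

\begin{Lem}\label{L:avg}
Let $x\mapsto f(x,\cdot)\in C^3(\bar\Theta)$ be continuous, with norm at most $R(x)$. Then $\|\Pn f-\pi_0(f)\|=o_p(1)$. Suppose also that Assumption \ref{A:mix} holds and that $\p_\theta^lf$, $l\le3$, is locally Lipschitz in $x$ with $|\p_x\p_\theta^lf|\le R$ a.e. Then $\|\Pn f-\pi_0(f)\|=O_p(\ep_n)$.
\end{Lem}

\begin{proof}
For a real bounded Lipschitz function $g$, we have $\Pn g-T^{-1}\int_0^Tg(X_t)dt=O_p(\sqrt h)$. So $\Pn g\to\pi_0(g)$ in probability. By uniform integrability, it suffices to prove the first claim when $f$ has compact support in $x$. Such an $f$ is a uniform limit, in $C^3(\bar\Theta)$, of finite sums $\sum_ig_i(x)f(x_i,\cdot)$ built from Lipschitz partitions of unity. The first claim follows.

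For the second we use Gordin's martingale approximation \cite{Gor}. Assume $\pi_0(f)=0$, and put $L=\lceil1/h\rceil$ and $s=Lh\in[1,2]$. Apply Assumption \ref{A:mix}(1) to each $\p_\theta^lf(\cdot,\theta)$. It shows that $g=\sum_{i\ge0}P_{is}f$ converges, with $\|g(x)\|\le R(x)$ and $g-P_sg=f$. Divide $\{0,\dots,n-1\}$ into residue classes modulo $L$. Each class corresponds to times $t+is$, $0\le i<I$, where $I\le T+1$. For such a class,
\[
\sum_{i=0}^{I-1}f(X_{t+is})=\sum_{i=1}^I\big\{g(X_{t+is})-P_sg(X_{t+(i-1)s})\big\}+g(X_t)-g(X_{t+Is}).
\]
By Lemma \ref{L:mart} with $y=b$, \eqref{Rtail} and \eqref{bn}, the expected norm is $O(b+T\psi(b)/b)=O(b)$, uniformly over the classes. Hence $E\|\Pn f\|\lesssim Lb/n\lesssim\ep_n$.
\end{proof}

Put $g_1=-\log\det S-S^{-1}[\Sigma]$ and $g_2=S^{-1}[a,2A-a]$, so that $\G_1=\pi_0(g_1)$. Define $\K=\pi_0(g_2)$ and
\[
\K_n(\gam,\al)=\frac1T\sum_{j=1}^nS_{j-1}^{-1}(\gam)\big[a_{j-1}(\al),\,2\D_jX-ha_{j-1}(\al)\big].
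\]
Up to terms which do not involve the drift candidate, $\G_{2,n}/T$ equals $\K_n(\ges,\cdot)$ and $\G_2$ equals $\K(\gam^\star,\cdot)$.

\begin{Lem}\label{L:ql}
The quantity $\|\G_{1,n}/n-\G_1\|+\|\K_n-\K\|$ is $o_p(1)$. Under Assumption \ref{A:mix} it is $O_p(\del_n)$. If moreover $\nu_0=0$, then $\|\G_{1,n}/n-\Pn g_1\|=O_p(n^{-1/2}+h)$.
\end{Lem}

\begin{proof}
We have
\[
\Pn g_1-\frac{\G_{1,n}}n=\frac1T\sum_jS_{j-1}^{-1}[\zeta_j^{\otimes2}-h\Sigma_{j-1}]+\frac1T\sum_jS_{j-1}^{-1}[(\D_jX)^{\otimes2}-\zeta_j^{\otimes2}].
\]
The variable $\xi_j=S_{j-1}^{-1}[\zeta_j^{\otimes2}]$ satisfies $\|\xi_j\|\le\bar W_{j-1}|\D_jZ|^2$. Independence and \eqref{Ztail} give $E[\phi_b(\|\xi_j\|)]\lesssim h\psi(b)$. So the first term is $O_p(\ep_n)$ by Lemma \ref{L:mart}. The expected norm of the second is at most $T^{-1}\sum_jE[\bar W_{j-1}(|\zeta_j||\eta_j|+|\eta_j|^2)]$, which is $O(\sqrt h)$ by \eqref{incr}.

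Similarly, $\K_n-\Pn g_2=2T^{-1}\sum_jS_{j-1}^{-1}[a_{j-1},\mu_j+\upsilon_j]$, and $\|S^{-1}a(x,\cdot)\|\le\br{x}\bar W(x)$. By \eqref{pin} and \eqref{incr}, the terms with $\mu_j$ contribute $O_p(T^{-1/2})$ and those with $\upsilon_j$ contribute $O_p(\sqrt h)$. Lemma \ref{L:avg}, applied to $g_1$ and $g_2$, now gives the first two claims.

Let $\nu_0=0$. By \eqref{four}, $E\|Y_j\|^2\lesssim1$, so $\|n^{-1}\sum_j(Y_j-E_{j-1}Y_j)\|=O_p(n^{-1/2})$. Moreover,
\[
E_{j-1}[(\D_jX)^{\otimes2}]=\int_{t_{j-1}}^{t_j}E_{j-1}[\Sigma(X_s)]ds+O(h^2R_{j-1})=h\Sigma_{j-1}+O(h^2R_{j-1}).
\]
The first equality follows from \eqref{incr} and $E_{j-1}\mu_j=0$. The second follows from Taylor's formula, since $|\p_x^2\Sigma|\le\bar W$ and $|E_{j-1}[X_s-X_{j-1}]|\lesssim h\br{X_{j-1}}$. This proves the last claim.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{thm:exp}.}
We first record Laplace's method in deterministic form. Let $F_n\to F$ in $C^2$ on the closure of a bounded convex domain in $\R^p$. Suppose that $F$ has a unique maximizer $u^\star$, which is interior, and that $\mci=-\p^2F(u^\star)$ is positive definite. Let $\varpi$ be a probability density which is continuous and positive at $u^\star$, and let $\beta_n\to\infty$.

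Any maximizers $u_n$ of $F_n$ converge to $u^\star$, so $\p F_n(u_n)=0$ eventually. Given $s\in(0,1)$, choose a ball $U$ centered at $u^\star$ on which $|\varpi/\varpi(u^\star)-1|\le s$ and, for large $n$, $(1-s)\mci\le-\p^2F_n\le(1+s)\mci$. Outside $U$ we have $F_n-F_n(u_n)\le-\cc<0$ for large $n$, so this region contributes at most $e^{-\cc\beta_n}$ to the integral below. On $U$, use Taylor's formula at $u_n$ and substitute $u=u_n+t/\sqrt{\beta_n}$. It follows that all limit points of
\[
\frac{\beta_n^{p/2}\sqrt{\det\mci}}{(2\pi)^{p/2}\varpi(u^\star)}\int e^{\beta_n(F_n(u)-F_n(u_n))}\varpi(u)du
\]
lie between $(1-s)(1+s)^{-p/2}$ and $(1+s)(1-s)^{-p/2}$. Since $s$ is arbitrary, this expression tends to $1$.

By passing to almost surely convergent subsequences, the same conclusion holds in probability when $F_n\to F$ and $\beta_n\to\infty$ in probability. By Lemma \ref{L:ql} we may take $F_n=\G_{1,n}/n$ and $\beta_n=n/\tau_{1,n}$. This gives the first expansion, and $\ges\to\gam^\star$ in probability. Consequently $\K_n(\ges,\cdot)\to\K(\gam^\star,\cdot)$ in $C^2(\bar\Theta_\al)$ in probability. Taking $F_n=\K_n(\ges,\cdot)$ and $\beta_n=T/\tau_{2,n}$ gives the second expansion. \qed

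\medskip
The consistency proof needs two more lemmas.

\begin{Lem}\label{L:supp}
Let $\nu_0=0$. If $S(\cdot,\gam)=\Sigma$ holds $\pi_0$-a.e., then it holds on $\R^d$.
\end{Lem}

\begin{proof}
By continuity the identity holds on $\supp\pi_0$, so $\Sigma$ is positive definite there. It suffices to show that $\supp\pi_0=\R^d$. Suppose that $x_0$ has distance $s>0$ from the support. For $s'>s$, put $w(x)=(s'^2-|x-x_0|^2)_+$. The generator $\mathcal A$ of $X$ satisfies
\[
\mathcal A(w^3)=12w\,\Sigma[(x-x_0)^{\otimes2}]-3w^2\{\tr\Sigma+2(x-x_0)^\top A\}.
\]
If $s'$ is close to $s$, this is positive on $\supp\pi_0\cap\{w>0\}$, a set of positive $\pi_0$-measure. It vanishes on $\{w=0\}$. Hence $\pi_0(\mathcal A(w^3))>0$. On the other hand, $\mathcal A(w^3)$ is bounded and Lipschitz, and its time average tends to $0$ by It\^o's formula. This contradicts Assumption \ref{A:erg}.
\end{proof}

\begin{Lem}\label{L:level}
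Under the hypotheses of Theorem \ref{thm:cons}, $e_n\asymp_p\del_n$ and $e_{1,n}\asymp_p\del_{1,n}$.
\end{Lem}

\begin{proof}
By \eqref{incr}, $\sum_j|\eta_j|^2=O_p(Th)$. Lemma \ref{L:mart} with $\xi_j=|\zeta_j|^2$ and $y=b$, together with \eqref{Ztail}, gives
\[
\sqrt{Q_n}\le2\Big(\sum_j|\zeta_j|^4\Big)^{1/2}+2\sum_j|\eta_j|^2=O_p(b+Th).
\]
Thus $e_n=O_p(\del_n)$. We prove below that $\ep_n=O_p(e_n)$, that $J_n=O_p(\sqrt h)$ in case (D), and that $1/J_n=O_p(1)$ otherwise. The lemma then follows, because $n^{-1/2}+h\le\del_n$, and $\sqrt h\,\del_n=n^{-1/2}+h$ when $\nu_0=0$.

\emph{The case $\nu_0=0$.} Here $\ep_n=T^{-1/2}\le e_n$. Let $J_n(\gam)$ be the average in the definition of $J_n$. Replacing $\D_jX$ by $\zeta_j$ changes its $j$-th summand by at most
\[
\bar W_{j-1}h^{-1/2}|\eta_j|\big(1+h^{-1/2}|\zeta_j|+h^{-1/2}|\eta_j|\big)^3,
\]
uniformly in $\gam$. By \eqref{four} and H\"older's inequality, this has expectation $O(\sqrt h)$. After the replacement, the Gaussian moment formulas show that the summand has conditional mean $v(X_{j-1},\gam)$, where
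\[
v=(\tr U-d)^2+2|U-I_d|^2,\qquad U=S^{-1/2}\Sigma S^{-1/2}.
\]
By \eqref{pin} and $n^{-1/2}\le\sqrt h$, we obtain $\sup_\gam|J_n(\gam)-\Pn v(\cdot,\gam)|=O_p(\sqrt h)$. In case (D), $v(\cdot,\gam)\equiv0$ for some $\gam$, so $J_n=O_p(\sqrt h)$. Otherwise, by Lemma \ref{L:supp}, the continuous function $\gam\mapsto\pi_0(v(\cdot,\gam))$ is positive on the compact set $\Gamma_1$. Lemma \ref{L:avg} then gives $1/J_n=O_p(1)$.

\emph{The case $\nu_0\neq0$.} Apply Lemma \ref{L:avg} to $C^\top C$ multiplied by a continuous cutoff. By Assumption \ref{A:tail}, there are $L,\cc_0>0$ such that the event
\[
\Omega_n=\big\{\Pn\big(1_{\{|x|\le L\}}|C(x)z|^2\big)\ge2\cc_0^2|z|^2\text{ for all }z\big\}
\]
has probability tending to $1$. Put $\bar C=\max_{|x|\le L}|C(x)|$. On $\Omega_n$, for each $z\ne0$, at least $n\cc_0^2/\bar C^2$ indices $j$ satisfy both $|X_{j-1}|\le L$ and $|C_{j-1}z|\ge\cc_0|z|$.

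Fix $z_0>0$ with $\nu_0(|z|>z_0)>0$. For $y\ge1$ let $V_j=1_{\{|X_{j-1}|\le L\}}\min(|\zeta_j|^4,y^2)$. The increment $\D_jZ$ is the sum of its jumps larger than $z_0$ and an independent remainder, which tends to $0$ in probability. Restrict to the event that there is exactly one such jump and that the remainder has norm at most $\cc_0z_0/(2\bar C)$. For large $n$ this gives
\[
E_{j-1}V_j\gtrsim h\,1_{\{|X_{j-1}|\le L\}}\int_{|z|>z_0}1_{\{|C_{j-1}z|\ge\cc_0|z|\}}\min(|z|^4,y^2)\nu_0(dz).
\]
Condition \eqref{tail} remains valid when the integral is restricted to $|z|>z_0$, since the omitted part is bounded and the remaining part is bounded below. Summing over $j$, we get $\sum_jE_{j-1}V_j\ge4\cc_1T\psi(y)$ on $\Omega_n$, with $\cc_1>0$ independent of $n$ and $y$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the variable $\exp\{y^{-2}\sum_j(\frac12E_{j-1}V_j-V_j)\}$ has expectation at most $1$. Put $Q_n^\circ=\sum_j1_{\{|X_{j-1}|\le L\}}|\D_jX|^4\le Q_n$. By Markov's inequality and the bound $\min(|\eta_j|^4,y^2)\le y|\eta_j|^2$,
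\begin{equation}\label{Qlow}
\cc_1T\psi(y)\le\sum_jV_j\le8Q_n^\circ+8y\sum_j|\eta_j|^2
\end{equation}
with probability at least $P(\Omega_n)-\exp\{-\cc_1T\psi(y)/y^2\}$.

Take $y=sb$ with a fixed $s\in(0,1)$. Then $T\psi(y)\ge sT\psi(b)=sb^2$. So, with probability at least $1-e^{-\cc_1/s}-o(1)$, either $b^2\le16Q_n/(\cc_1s)$ or $b\le16\sum_j|\eta_j|^2/\cc_1$. As $s$ is arbitrary, $\ep_n=O_p(\sqrt{Q_n}/T+h)=O_p(e_n)$.

Finally, take $y=1$ in \eqref{Qlow}. This gives $Q_n^\circ\gtrsim T$ with probability tending to $1$. On that event,
\[
\inf_\gam\frac1n\sum_jY_j(\gam)^2\gtrsim\frac{Q_n^\circ}{nh^2}\gtrsim\frac1h,
\]
whereas $\sup_\gam n^{-1}\sum_jY_j(\gam)=O_p(1)$. Hence $P(J_n=1)\to1$.
\end{proof}

\medskip\noindent\textbf{Proof of Theorem \ref{thm:cons}.}
Let $F$ be a function on $\Gamma_i$ which is $C^1$ on each candidate and depends on $u$ only through its coefficient. Put $|F|_1=2\sup(|F|\vee|\p F|)$. Convexity of the parameter spaces and the definition of $\rho$ give
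\begin{equation}\label{lip}
|F(u)-F(v)|\le|F|_1\,\rho(u,v).
\end{equation}
For each step we shall show that $e_{i,n}=o_p(1)$ and that, with probability tending to $1$,
\begin{equation}\label{dec}
\G_{i,n}/N_i=H+F+\text{const},\qquad |F|_1=O_p(\omega(e_{i,n})).
\end{equation}
Here $F$ is as above, $\sup|H-\G_i|=o_p(1)$, and every maximizer of $\G_i$ over $\Gamma_i$ also maximizes $H$.

\emph{From \eqref{dec} to \eqref{diff}.} We drop the indices $i,n$ from $N,e,\ell,\tau,\hat u$. As $\rho\le1$,
\begin{equation}\label{taub}
e^2\le\tau/N\le e^2+e/\sqrt\ell .
\end{equation}
Hence $\tau=o_p(N)$ and $\ell=O_p(\log(N/\tau))$, and $\ell\to\infty$ in probability. Let $u^\star$ be any maximizer of $\G_i$ over $\Gamma_i$. Put
\[
\Lambda=\G_{i,n}(\hat u)-\G_{i,n}(u^\star)\ge0,\qquad \xi=\frac{|F|_1}{e\sqrt\ell}=O_p(\ell^{-1/4})=o_p(1).
\]
Use $H(\hat u)\le H(u^\star)$ and \eqref{lip}, and then take $u=u^\star$ in \eqref{temp}. This gives
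\begin{equation}\label{key}
\Lambda\le N|F|_1\,\rho(u^\star,\hat u)=\xi Ne\sqrt\ell\,\rho(u^\star,\hat u)\le\xi(\ell\tau+\Lambda).
\end{equation}
Therefore $\Lambda/\tau=o_p(\ell)=o_p(\log(N/\tau))$. Each $\Gamma_{i,m}$ with $m\in\mfm_i$ contains such a point $u^\star$, so
\[
\frac1\tau\max_{\Gamma_{i,m}}\G_{i,n}=\frac1\tau\G_{i,n}(\hat u)+o_p\Big(\log\frac N\tau\Big).
\]
This is the first line of \eqref{diff}. The second follows from $\sup|H+F-\G_i|=o_p(1)$ and $\log(N/\tau)=o_p(N/\tau)$.

\emph{Proof of \eqref{dec} for $i=1$.} Outside case (D) take $H=\G_1$, and in case (D) take $H=\Pn g_1$. Let $F=\G_{1,n}/n-H$. Lemmas \ref{L:ql} and \ref{L:level} give $|F|_1=O_p(\del_{1,n})=O_p(e_{1,n})$ and $e_{1,n}=o_p(1)$.

In case (D), the map $S\mapsto-\log\det S-S^{-1}[\Sigma(x)]$ has the unique maximizer $S=\Sigma(x)$. So the coefficient of any maximizer $u^\star$ of $\G_1$ equals $\Sigma$ $\pi_0$-a.e., and hence everywhere by Lemma \ref{L:supp}. Thus $u^\star$ maximizes $g_1(x,\cdot)$ for every $x$, and so it maximizes $H$. Also $\|H-\G_1\|=o_p(1)$ by Lemma \ref{L:avg}. This proves \eqref{dec}, and with it $P(\hat m_{1,n}=m_1^\star)\to1$.

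\emph{Proof of \eqref{dec} for $i=2$.} We work on the event $\hat m_{1,n}=m_1^\star$. Let $\Xi_n$ be the set of $\gam$ in the definition of $r_n$, and let $\Xi$ be the set of maximizers of $\G_1$ in $\Gamma_{1,m_1^\star}$. Uniformly over $\gam\in\Xi_n$, we have $\G_1(\gam)\ge\max\G_1-o_p(1)$. By compactness, $\sup_{\gam\in\Xi_n}\mathrm{dist}(\gam,\Xi)=o_p(1)$. Since $\ges\in\Xi_n$ and all points of $\Xi$ have the same coefficient, $r_n=o_p(1)$. Hence $e_{2,n}=o_p(1)$.

Fix $\gam^\star\in\Xi$. As in the first inequality of \eqref{key},
\[
\G_{1,n}(\ges)-\G_{1,n}(\gam^\star)\le nO_p(e_n)\rho(\gam^\star,\ges).
\]
Since $\omega(e_n)/e_n\to\infty$ in probability, $P(\gam^\star\in\Xi_n)\to1$. On that event, $\rho(\gam^\star,\ges)\le r_n\le\omega(e_{2,n})$. Now take $H=\G_2$ and $F=\K_n(\ges,\cdot)-\K(\gam^\star,\cdot)$. Use Lemma \ref{L:ql}, and apply \eqref{lip} to $\K(\cdot,\al)$ and $\p_\al\K(\cdot,\al)$. We obtain
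\[
|F|_1\le O_p(\del_n)+O(\rho(\gam^\star,\ges))=O_p(\omega(e_{2,n})).
\]
This completes the proof of (1). Assertion (3) follows from (1) and Theorem \ref{thm:exp}.

\emph{Proof of (2).} The general bound and the lower bounds follow from \eqref{taub} and Lemma \ref{L:level}. Let step $i$ be simple. Put $\varsigma(u)=|u-u_m^\star|$ on $\Gamma_{i,m}$ for $m\in\mfm_i$, and $\varsigma(u)=1$ on the other candidates. Then $\rho(u,v)\le\varsigma(u)+\varsigma(v)$. Let $u^\star=u^\star_{m_i^\star}$.

For some $\chi'>0$, we have $H(u)-H(u^\star)\le-\chi'\varsigma(u)^2$ on $\Gamma_i$ with probability tending to $1$. This is clear if $H=\G_i$. If $H=\Pn g_1$, then $\p_\gam g_1(x,u_m^\star)=0$ for all $x$. So $H-\G_1$ has zero gradient, and a common value, at the points $u_m^\star$. Its $C^2$ norm is $o_p(1)$, so it differs from that value by $o_p(1)\varsigma(u)^2$, uniformly in $u$. The claim follows in this case too. Therefore
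\begin{equation}\label{quad}
\{\G_{i,n}(u)-\G_{i,n}(u^\star)\}/N\le-\chi'\varsigma(u)^2+|F|_1\varsigma(u).
\end{equation}
In particular, $\varsigma(\hat u)\le|F|_1/\chi'=O_p(e\sqrt\ell)$. The maximum in \eqref{temp}, divided by $N$, is at most
\[
e\sqrt\ell\,\varsigma(\hat u)+\sup_{s\ge0}\big\{(e\sqrt\ell+|F|_1)s-\chi's^2\big\}=O_p(e^2\ell).
\]
So $\tau_{i,n}\asymp_pN_ie_{i,n}^2$.

It remains to show that $e_{2,n}=O_p(e_n)$ when step 1 is simple. Inequality \eqref{quad} with $i=1$ gives $\varsigma(\ges)=O_p(e_n)$. For $\gam\in\Xi_n$ it gives
\[
\chi'\varsigma(\gam)^2\le O_p(e_n)\varsigma(\gam)+\omega(e_n)\{\varsigma(\gam)+\varsigma(\ges)\}.
\]
Thus $r_n=O_p(\omega(e_n))$. Since $M\omega(x)\le\omega(M^2x)$ for $M\ge1$, we conclude that $\omega^{-1}(r_n)=O_p(e_n)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:pen}.}
Here $\sqrt h=o(T^{-1/2})=o(\ep_n)$. Take $H=\G_1$ and $F=\G_{1,n}/n-\G_1$. By Lemma \ref{L:ql}, $|F|_1=O_p(\ep_n)$. The first inequality in \eqref{key} gives $\Lambda=O_p(n\ep_n)$. If step 1 is simple, \eqref{quad} gives $\Lambda=O_p(n\ep_n^2)$. These bounds control the differences between the maxima of the candidates in $\mfm_1$. The other candidates fall behind by $n(D_{1,m}+o_p(1))$. This proves (1).

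For (2) and (3), Proposition \ref{prop:ex} shows that Lemma \ref{L:ql} applies with $k=0$. For $\vartheta\in[0,1/4]$ put
\[
w=1+\vartheta\{\tanh-\pi_0(\tanh)\},\qquad V_n=\frac1T\sum_jw_{j-1}(\D_jX)^2 .
\]
We claim that for some $\vartheta>0$ and $\cc>0$,
\begin{equation}\label{anti}
\liminf_nP(1-V_n\ge\cc\,\ep_n)>0,
\end{equation}
and that $\vartheta=0$ also works when $\nu_0\ne0$.

Let $\nu_0\ne0$ and $\vartheta=0$. By It\^o's formula, $\sum_j(\D_jZ)^2-[Z]_T$ has mean zero and variance $2nh^2$. Together with \eqref{incr}, this gives $(1-V_n)/\ep_n=G_n+o_p(1)$, where $G_n=(T-[Z]_T)/b$. For $s=1,2$,
\[
\log E[e^{sG_n}]=T\int\Big(e^{-sz^2/b}-1+\frac{sz^2}b\Big)\nu_0(dz)\asymp\frac{T(\psi(b)-1)}{b^2}=1-\frac1{\psi(b)}\asymp1 .
\]
The Paley--Zygmund inequality for $e^{G_n}$ gives \eqref{anti}. Passing to $\vartheta>0$ adds $\vartheta U_n$ to $V_n$, where $U_n$ does not depend on $\vartheta$. The proof of Lemma \ref{L:ql} shows that $U_n=O_p(\ep_n)$. So \eqref{anti} persists for small $\vartheta$, with a smaller $\cc$.

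Let $\nu_0=0$. Then $V_n-1=\vartheta T^{-1}\int_0^T\tanh(X_t)dt+O_p(\sqrt h)$. The function $g=\int_0^\infty P_t\tanh\,dt$ satisfies $\mathcal Ag=-\tanh$ and $0<g'\le1$. Hence
\[
\int_0^T\tanh(X_t)dt=\int_0^Tg'(X_t)dZ_t+O_p(1).
\]
The martingale central limit theorem, with variance $\pi_0(g'^2)>0$, gives \eqref{anti} for every $\vartheta>0$.

The law $\pi_0$ is infinitely divisible and non-degenerate, so its support is infinite. We can thus choose $\varphi_1,\varphi_2\in C_c^\infty(\R)$, linearly independent in $L^2(\pi_0)$, with $\pi_0(\varphi_l)=\pi_0(w\varphi_l)=0$. For $s>0$, $p\in\{1,2\}$ and $t\ge0$, consider the candidates
\[
\mcn(s,p):\ S^{-1}=sw\exp\Big(\sum_{l\le p}\gam^{(l)}\varphi_l\Big),\qquad
\mcn'(t):\ S^{-1}=w^{1-t(\gam^{(2)})^2}\exp\big(\gam^{(1)}\varphi_1+\gam^{(2)}\big).
\]
In each of them, $\G_1=\pi_0(\log S^{-1}-S^{-1})$ has zero gradient at $\gam=0$. The value there is $\pi_0(\log w)+\log s-s$, with $s=1$ for $\mcn'(t)$. The matrix $\mci=-\p^2\G_1(0)$ is positive definite for $\mcn(s,p)$. For $\mcn'(t)$ it equals
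\[
\mathrm{diag}\big(\pi_0(w\varphi_1^2),\iota\big),\qquad \iota=1-2t\,\pi_0\big((w-1)\log w\big).
\]
If $\vartheta>0$, we can give $\iota$ any value in $(0,1]$ by choosing $t$. Take the parameter spaces to be cubes centered at $0$, so small that $\G_1$ is strongly concave on them. Then Assumptions \ref{A:smooth} and \ref{A:reg} hold. By Lemma \ref{L:ql}, both $\p\G_{1,n}(0)/n$ and $\ges$ are $O_p(\ep_n)$. Taylor's formula gives
\begin{equation}\label{wilks}
\max\G_{1,n}=\G_{1,n}(0)+\frac1{2n}\mci^{-1}\big[(\p\G_{1,n}(0))^{\otimes2}\big]+o_p(n\ep_n^2).
\end{equation}
Three cases cover the possible failures of (a) and (b).

\emph{Case $\limsup\lambda_n/n>0$.} Compare $\mcn(s,1)$ with $\mcn'(0)$, where $0<s-1-\log s<\limsup\lambda_n/n$. Only the larger candidate is optimal, so step 1 is simple. Along a subsequence, the smaller one is selected with probability tending to $1$.

\emph{Case $\liminf\lambda_n/(n\ep_n)<\infty$.} Compare $\mcn(s_1,1)$ with $\mcn(s_2,2)$, where $s_1<1<s_2$ and $\log s_1-s_1=\log s_2-s_2$. They tie, so the smaller one is optimal. By \eqref{wilks}, the maximum for the larger one exceeds that for the smaller one by
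\[
n(s_2-s_1)(1-V_n)+O_p(n\ep_n^2).
\]
Choose $s_2$ large. By \eqref{anti}, along a subsequence this exceeds $\lambda_n$ with probability bounded away from zero.

\emph{Case $\liminf\lambda_n/(n\ep_n^2)<\infty$.} Compare $\mcn(1,1)$ with $\mcn'(t)$. They are nested and have the same optimal coefficient, so step 1 is simple. In $\mcn'(t)$ we have $\p_{\gam^{(2)}}\G_{1,n}(0)=n(1-V_n)$. By \eqref{wilks}, the difference of the maxima is
\[
\frac{n(1-V_n)^2}{2\iota}+o_p(n\ep_n^2).
\]
Choose $\iota$ small and conclude as before. If the lower limit is $0$ and $\nu_0\neq0$, we may take $\vartheta=t=0$. Both candidates are then correctly specified, which proves (3). \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:lim}.}
Since $\pi_0$ is symmetric, the optimal values are $\gam^{(1)}=0$ and $\gam^{(2)}=-\log\sigma^2$. The gap of the smaller candidate is $\sigma^2-1-\log\sigma^2$. We specify $(\sigma,Z)$ through the L\'evy process $L=\sigma Z$.

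(1) Let $1=x_1\le x_2\le\cdots$. Let $\mathsf w$ be a Wiener process, and let $\mathsf N_i,\mathsf N_i'$ be Poisson processes of intensity $2^{-i-2}x_i^{-2}$, all independent. Put
\[
L^{(l)}=\frac{\mathsf w}{\sqrt2}+\sum_{i=1}^lx_i(\mathsf N_i-\mathsf N_i'),\qquad 1\le l\le\infty .
\]
For finite $l$ the jumps are bounded and $\sigma^2=1-2^{-l-1}$, so the larger candidate is optimal. Given $x_1,\dots,x_l$, choose $n_l>n_{l-1}$ such that, under $L^{(l)}$, the rule selects it at sample size $n_l$ with probability at least $1-1/l$. Then choose $x_{l+1}\ge x_l$ with $x_{l+1}^2\ge lT_{n_l}$.

The processes $L^{(\infty)}$ and $L^{(l)}$ agree on $[0,T_{n_l}]$ with probability at least $1-1/l$. So under $L^{(\infty)}$ the rule selects the larger candidate at size $n_l$ with probability at least $1-2/l$. But $L^{(\infty)}$ has $\sigma=1$, and the smaller candidate is optimal.

(2) Let $g(z)=\min(z^2/b,1)$. Let $L$ be the symmetric L\'evy process with the same Gaussian part as $Z$ and with L\'evy measure $(1-sg)\nu_0$. Its variance satisfies
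\[
1-\sigma_n^2=s\,\frac{\psi(b)-1}b\asymp\ep_n,
\]
so the gap has order $\ep_n^2$. Poisson random measures with intensities $\mathsf m$ and $f\mathsf m$ have Hellinger affinity $\exp\{-\frac12\int(1-\sqrt f)^2d\mathsf m\}$; see \cite[Chapter IV]{JS}. For the two jump measures on $[0,T]$, the affinity is therefore at least
\[
\exp\Big\{-\frac{Ts^2}2\int g^2d\nu_0\Big\}\ge\exp\Big\{-\frac{s^2T\psi(b)}{2b^2}\Big\}=e^{-s^2/2}.
\]
Their total variation distance is at most $(1-e^{-s^2})^{1/2}\le s$. By symmetry no compensating drift is present, so under both laws the observations are the same function of the Gaussian part and the jump measure. The claim follows. \qed

\medskip\noindent\textbf{Proof of Proposition \ref{prop:ex}.}
(1) The generator satisfies $\mathcal A|x|^2\le-2\cc|x|^2+O(1)$, so $\sup_tE|X_t|^2<\infty$. Write $f_y(x)=\Phi(|x|^2)$ with $\Phi(s)=ys^2/(y+s)$. Then $\Phi(s)\le s\Phi'(s)$ and $0\le\Phi'(s)\le2s$. By \eqref{fy} and the boundedness of $C$,
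\[
\mathcal Af_y(x)\le-2\cc f_y(x)+K\big(|x|^2+\psi(y)\big),
\]
with $K$ independent of $y$. Apply It\^o's formula to $e^{2\cc t}f_y(X_t)$, localize, and use Fatou's lemma. This gives $\sup_tE[f_y(X_t)]\lesssim E|X_0|^4+\psi(y)$, as required.

(2) Part (1) applies. It also gives uniform integrability, because $E[|X_t|^2;|X_t|^2>y]\lesssim\psi(y)/y\to0$. Solutions driven by the same noise satisfy $|X_t^x-X_t^{x'}|\le e^{-\cc t}|x-x'|$. So $P_t$ is a contraction for the quadratic Wasserstein distance, and it has an invariant law $\pi_0$ with finite variance.

Let $|f|+|\p_xf|\le\br{x}^2$, and put $s=e^{-\cc t}(|x|+|x'|)$. Since $|X_t^x|\vee|X_t^{x'}|\le|X_t^0|+s$ and $\sup_tE|X_t^0|^2<\infty$,
\[
E|f(X_t^x)-f(X_t^{x'})|\lesssim(1\wedge s)(1+s^2)\le s+s^2 .
\]
Integrating over $x'$ with respect to $\pi_0$ gives Assumption \ref{A:mix}(1) with $\beta(t)=Ke^{-\cc t}$. Finally, let $f$ be bounded and Lipschitz with $\pi_0(f)=0$. The Markov property gives $|E[f(X_u)f(X_{u+t})]|\lesssim e^{-\cc t}$. So the time average of $f$ tends to $0$ in $L^2$, and Assumption \ref{A:erg} holds. \qed

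\end{document}
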